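\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{overview}{Overview}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HC}[1]{\mathcal{H}^{#1}_\infty}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Det}[1]{\mathrm{det}_{#1}}

\begin{document}

\title[Basis polytopes and Hausdorff content]{Basis polytopes and the Brascamp--Lieb inequality for Hausdorff content}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bez, Gauvan and Tsuji showed that a Brascamp--Lieb constant is finite precisely when one point, built from the exponents, lies in every member of a family of basis polytopes indexed by a compact group. We ask what inequality results if each polytope may use its own point, taken from a product of hypersimplices. The answer is the Brascamp--Lieb inequality with Lebesgue measure on the target spaces replaced by Hausdorff content. We characterise when it holds, endpoints included, and we express its best constant through geometric programming, up to a factor independent of the linear mappings. With Hausdorff content on both sides a further condition appears, and we determine the admissible range apart from a portion of its boundary. We also compute the dimension of the intersection of the basis polytopes, which settles a problem left open by Bez, Gauvan and Tsuji.
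\end{abstract}

\maketitle

\section{Background and motivation}

Let $L_i:\R^n\to\R^{n_i}$, $i\in[\ell]$, be linear surjections with $n_i \geq 1$, and let $\theta_i\geq0$. The \emph{Brascamp--Lieb constant} $\mathrm{BL}(\bL,\bth)$ is the least $C\in[0,\infty]$ such that
\begin{equation}\label{e:BL}
\int_{\R^n}\prod_{i=1}^\ell f_i(L_ix)^{\theta_i}\dd x\leq C\prod_{i=1}^\ell\bigg(\int_{\R^{n_i}}f_i\bigg)^{\theta_i}
\end{equation}
for all integrable $f_i\geq0$. Two theorems govern it. Lieb \cite{Lieb} proved that
\begin{equation}\label{e:Lieb}
\mathrm{BL}(\bL,\bth)^{-2}=\inf_{A_i\succ0}\frac{\det(\sum_i\theta_iL_i^*A_iL_i)}{\prod_i(\det A_i)^{\theta_i}},
\end{equation}
the infimum being over real positive definite matrices. Bennett--Carbery--Christ--Tao \cite{BCCT,BCCT2} proved that the constant is finite if and only if
\begin{equation}\label{e:BCCT}
n=\sum_i\theta_in_i\qquad\text{and}\qquad\dim V\leq\sum_i\theta_i\dim(L_iV)\quad\text{for all }V\leq\R^n.
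\end{equation}
The set $\mathcal{P}(\bL)$ of all such $\bth$ is the \emph{Brascamp--Lieb polyhedron}.

Bez--Gauvan--Tsuji \cite{BGT}, building on Barthe \cite{Barthe} and Bennett--Bez--Cowling--Flock \cite{BBCF}, gave a polyhedral explanation of the passage from \eqref{e:Lieb} to \eqref{e:BCCT}. Put
\[
\Omega:=\{(i,j):i\in[\ell],\ j\in[n_i]\},\qquad\mathscr{R}:=\mathrm{O}(n_1)\times\cdots\times\mathrm{O}(n_\ell).
\]
Each $\bR\in\mathscr{R}$ yields vectors $v_{i,j}(\bR):=L_i^*R_ie_j$ in $\R^n$, and hence a \emph{basis polytope}
\[
K(\bR):=\mathrm{conv}\{1_I:I\subseteq\Omega,\ (v_k(\bR))_{k\in I}\text{ is a basis of }\R^n\}\subseteq\R^\Omega.
\]
Define $T(\bth)\in\R^\Omega$ by $T(\bth)_{i,j}:=\theta_i$. The criterion in \cite{BGT} is that $\bth\in\mathcal{P}(\bL)$ if and only if the point $T(\bth)$ belongs to $K(\bR)$ for every $\bR$.

The criterion is rigid, in that the weight carried by the $i$th block of coordinates has to be shared equally among them, whatever the frame. Suppose instead that we prescribe the total weight of each block and a ceiling on its entries, and let the sharing depend on $\bR$. That is, for $0<s_i\leq n_i$ we replace the point $T(\bth)$ by the product of dilated hypersimplices
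\[
\Delta:=\bigg\{\xi\in\R^\Omega:0\leq\xi_{i,j}\leq\theta_i,\ \ \sum_{j=1}^{n_i}\xi_{i,j}=\theta_is_i\ \text{ for all }i,j\bigg\},
\]
which reduces to $\{T(\bth)\}$ when $s_i=n_i$ for all $i$. Our question is the following.
\begin{center}
\emph{Is there an inequality which holds precisely when $\Delta$ meets every $K(\bR)$?}
\end{center}

There is, and the numbers $s_i$ turn out to be dimensions. Recall that the $s$-dimensional \emph{Hausdorff content} and the associated \emph{Choquet integral} are
\[
\HC{s}(E):=\inf\bigg\{\sum_Br_B^s:E\subseteq\bigcup_BB\bigg\},\qquad\int f\dd\HC{s}:=\int_0^\infty\HC{s}(\{f>t\})\dd t,
\]
where the infimum is over countable families of closed balls $B$ of radii $r_B>0$. We show that $\Delta$ meets every $K(\bR)$ if and only if
\begin{equation}\label{e:fun}
\int_{\R^n}\prod_{i=1}^\ell f_i(L_ix)^{\theta_i}\dd x\leq C\prod_{i=1}^\ell\bigg(\int_{\R^{n_i}}f_i\dd\HC{s_i}\bigg)^{\theta_i}
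\end{equation}
holds with a finite constant, and that this happens if and only if
\begin{equation}\label{e:cond}
n=\sum_i\theta_is_i\qquad\text{and}\qquad\dim V\leq\sum_i\theta_i\min\{s_i,\dim(L_iV)\}\quad\text{for all }V\leq\R^n.
\end{equation}
We also prove a counterpart of Lieb's theorem: ellipsoids determine the best constant in \eqref{e:fun} up to a factor which does not depend on $\bL$.

The case $s_i=n_i$ of \eqref{e:fun} is \eqref{e:BL}. The case $\ell=1$, $L_1=\mathrm{id}$, $s_1=n-1$ yields the Gagliardo--Nirenberg--Sobolev inequality. In general \eqref{e:fun} cannot be obtained by applying \eqref{e:BL} to $\bL$ and then estimating each factor. For example, let $\pi_1,\pi_2:\R^3\to\R^2$ delete the first and second coordinates. The Brascamp--Lieb polyhedron of this pair is empty, and yet
\[
|E|\leq C\big(\HC{s}(\pi_1E)\,\HC{s}(\pi_2E)\big)^{3/(2s)}
\]
holds for all compact $E$ exactly when $s\leq\frac32$.

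It is then natural to put a content on the left-hand side too, and to consider
\begin{equation}\label{e:two}
\HC{s}(E)\leq C\prod_{i=1}^\ell\HC{s_i}(L_iE)^{\theta_i}
\end{equation}
for $s<n$. Here the obvious analogue of \eqref{e:cond} no longer suffices, and one must also require $n_i-s_i\geq n-s$ for each $i$. We prove that these conditions together are sufficient, except possibly when some $i$ has both $n_i-s_i=n-s$ and $\theta_i<1$. That boundary case is left open.

Our question concerns points $T(\bth)$ which fall outside some $K(\bR)$. The complementary question, whether a point lying in all of them has any room to move, was raised in \cite[Section 4.2]{BGT}. There it is shown that
\begin{equation}\label{e:Q}
T(\mathcal{P}(\bL))=\bigcap_{\bR\in\mathscr{R}}K(\bR)
\end{equation}
for coordinate projections, and the problem of finding all $\bL$ with this property is posed. We solve that problem as well.

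We have not found \eqref{e:fun} or \eqref{e:two} treated for general linear mappings in the literature. The closest work known to us is that of Fraser \cite{Fraser}, who deduced from \eqref{e:BL}, under the classical conditions \eqref{e:BCCT}, bounds for the upper box dimension and related dimensions of a set in terms of those of its projections. Maldague \cite{Maldague} relaxed \eqref{e:BCCT} in another way, by confining the inputs to a bounded range of scales. Power-weighted forms and multilinear fractional integrals for particular families of mappings are studied in \cite{BLO,SWY}. For a single function, the relation between Choquet integrals and Sobolev norms is classical; see Adams \cite{Adams}.

\begin{overview}
Section \ref{s:GP} deals with the finite-dimensional problem, following the scheme of \cite{BGT}. In Section \ref{s:content} we pass from there to \eqref{e:fun} and give an application to Sobolev spaces. Section \ref{s:fractal} is devoted to \eqref{e:two}, and Section \ref{s:intersection} to \eqref{e:Q}. Until Section \ref{s:intersection} we assume that every $\theta_i$ is positive.
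\end{overview}

\section{Geometric programming with a movable exponent}\label{s:GP}

\subsection{The gaussian problem}

Let $A\succ0$ have eigenvalues $\lambda_1\leq\cdots\leq\lambda_m$, let $0<s\leq m$, and put $k:=\lceil s\rceil-1$. We define\footnote{The quantity $\Det{s}(A)^{-1/2}$ is Falconer's singular value function \cite{Falconer} of $A^{-1/2}$.}
\begin{equation}\label{e:dets}
\Det{s}(A):=\lambda_1\cdots\lambda_k\lambda_{k+1}^{s-k}=\min\bigg\{\prod_{j=1}^m\lambda_j^{\eta_j}:0\leq\eta_j\leq1,\ \sum_{j=1}^m\eta_j=s\bigg\}.
\end{equation}
The role of the right-hand side of \eqref{e:Lieb} will be played by
\[
\Gamma:=\inf_{A_i\succ0}\frac{\det(\sum_iL_i^*A_iL_i)}{\prod_i\Det{s_i}(A_i)^{\theta_i}}.
\]
For $I\subseteq\Omega$ with $\#I=n$, let $d_I(\bR):=\det(v_k(\bR))_{k\in I}^2$. For $\xi\in\R^\Omega$ we consider the unconstrained geometric program
\[
\Psi(\xi,\bR):=\inf_{y\in\R^\Omega}\sum_{\#I=n}d_I(\bR)e^{\langle y,1_I-\xi\rangle}.
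\]
We shall twice use the following special case of the minimax theorem of Fan.

\begin{theorem}[\cite{Fan}]\label{t:Fan}
Let $X$ be a non-empty compact convex polytope, $Y$ a non-empty set, and $F:X\times Y\to\R$ affine in its first variable. Suppose that for all $y_0,y_1\in Y$ and $u\in[0,1]$ there is $y\in Y$ with $F(\cdot,y)\geq(1-u)F(\cdot,y_0)+uF(\cdot,y_1)$ on $X$. Then $\min_X\sup_YF=\sup_Y\min_XF$.
\end{theorem}

\begin{proposition}\label{p:GP}
We have
\[
\Gamma=\inf_{\bR\in\mathscr{R}}\max_{\xi\in\Delta}\Psi(\xi,\bR).
\]
\end{proposition}

\begin{proof}
As in \cite{BBCF}, write $A_i=R_i\,\mathrm{diag}(e^{y_{i,1}},\ldots,e^{y_{i,n_i}})R_i^*$. The Cauchy--Binet formula and \eqref{e:dets} give
\[
\det\bigg(\sum_iL_i^*A_iL_i\bigg)=\sum_{\#I=n}d_I(\bR)e^{\langle y,1_I\rangle}=:\Phi_{\bR}(y),\qquad\prod_i\Det{s_i}(A_i)^{\theta_i}=\min_{\xi\in\Delta}e^{\langle y,\xi\rangle}.
\]
Thus $\Gamma=\inf_{\bR}\inf_y\max_\xi\Phi_{\bR}(y)e^{-\langle y,\xi\rangle}$, and it remains to exchange $\inf_y$ and $\max_\xi$. This is trivial if $\Phi_{\bR}$ vanishes identically. Otherwise $\log\Phi_{\bR}$ is convex, and Theorem \ref{t:Fan} applies to $F(\xi,y)=\langle y,\xi\rangle-\log\Phi_{\bR}(y)$.
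\end{proof}

\subsection{Feasibility}

For $I\subseteq\Omega$ and $\xi\in\R^\Omega$ we write
\[
I_i:=\{j:(i,j)\in I\},\qquad\xi(I):=\sum_{k\in I}\xi_k,\qquad\rho_{\bR}(I):=\dim\mathrm{span}(v_k(\bR))_{k\in I}.
\]
We need two results of Edmonds. The first was used in \cite{BGT}, and the second is the polymatroid intersection theorem.

\begin{theorem}[\cite{Edmonds}]\label{t:Edmonds}
\leavevmode
\begin{itemize}
\item[(i)] $K(\bR)$ consists of those $\xi\geq0$ such that $\xi(\Omega)=n$ and $\xi(I)\leq\rho_{\bR}(I)$ for all $I\subseteq\Omega$.
\item[(ii)] Let $\rho,\phi:2^\Omega\to[0,\infty)$ be non-decreasing, submodular and zero on $\emptyset$. The maximum of $\xi(\Omega)$, over all $\xi\geq0$ with $\xi(I)\leq\min\{\rho(I),\phi(I)\}$ for every $I$, equals $\min_{J\subseteq\Omega}(\phi(J)+\rho(\Omega\setminus J))$.
\end{itemize}
\end{theorem}

The next lemma converts frames into subspaces. It isolates an argument from \cite[Section 4.2]{BGT}.

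\begin{lemma}\label{l:frames}
For a non-decreasing function $\phi:2^\Omega\to[0,\infty)$, the following are equivalent.
\begin{itemize}
\item[(i)] $\phi(J)+\rho_{\bR}(\Omega\setminus J)\geq n$ for all $J\subseteq\Omega$ and $\bR\in\mathscr{R}$.
\item[(ii)] $\phi(J)\geq\dim V$ whenever $V\leq\R^n$ and $\#J_i=\dim(L_iV)$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $V$ and $J$ as in (ii), choose $R_i$ so that $(R_ie_j)_{j\in J_i}$ spans $L_iV$. Then $v_k(\bR)\perp V$ for $k\notin J$, so $\rho_{\bR}(\Omega\setminus J)\leq n-\dim V$. Hence (i) implies (ii).

Conversely, given $J$ and $\bR$, let $V$ be the orthogonal complement of $\{v_k(\bR):k\notin J\}$. Then $L_iV$ lies in the span of $(R_ie_j)_{j\in J_i}$, so there is $J'\subseteq J$ with $\#J'_i=\dim(L_iV)$ for all $i$. By (ii), $\phi(J)\geq\phi(J')\geq\dim V=n-\rho_{\bR}(\Omega\setminus J)$.
\end{proof}

\begin{proposition}\label{p:feasible}
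The following are equivalent.
\begin{itemize}
\item[(i)] $\Gamma>0$.
\item[(ii)] $\Delta\cap K(\bR)\neq\emptyset$ for every $\bR\in\mathscr{R}$.
\item[(iii)] Condition \eqref{e:cond} holds.
\end{itemize}
\end{proposition}

\begin{proof}
If $\xi\notin K(\bR)$, there is $y$ such that $\langle y,1_I-\xi\rangle<0$ whenever $d_I(\bR)>0$. Dilating $y$ shows that $\Psi(\xi,\bR)=0$. So (i) implies (ii), by Proposition \ref{p:GP}.

Assume (ii) and fix $\bR_0$. Choose $\xi\in\Delta$ which is a convex combination $\sum_It_I1_I$ with $d_I(\bR_0)>0$ whenever $t_I>0$. The arithmetic--geometric mean inequality gives
\[
\Psi(\xi,\bR)\geq\prod_{t_I>0}d_I(\bR)^{t_I}\qquad(\bR\in\mathscr{R}),
\]
and the right-hand side is bounded below by a positive constant near $\bR_0$. Since $\mathscr{R}$ is compact, (i) follows.

Each of (ii) and (iii) forces $\sum_i\theta_is_i=n$, so we assume this when comparing them. The function
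\[
\phi(J):=\sum_i\theta_i\min\{s_i,\#J_i\}
\]
is non-decreasing and submodular, and $\phi(\Omega)=n$. Moreover $\Delta$ is exactly the set of $\xi\geq0$ with $\xi(\Omega)=n$ and $\xi(J)\leq\phi(J)$ for all $J$. By Theorem \ref{t:Edmonds}, $\Delta$ meets $K(\bR)$ if and only if $\phi(J)+\rho_{\bR}(\Omega\setminus J)\geq n$ for all $J$. Lemma \ref{l:frames} completes the proof.
\end{proof}

\section{The Brascamp--Lieb inequality for Hausdorff content}\label{s:content}

\subsection{The constant in terms of geometric programming}

Let $C_{\mathrm{fun}}\in[0,\infty]$ be the best constant in \eqref{e:fun}, taken over Borel functions $f_i:\R^{n_i}\to[0,\infty)$ with finite Choquet integrals. Let $C_{\mathrm{set}}$ be the best constant in
\begin{equation}\label{e:set}
|E|\leq C\prod_{i=1}^\ell\HC{s_i}(L_iE)^{\theta_i},
\end{equation}
taken over compact $E\subset\R^n$. In this subsection, the constants implicit in $\lesssim$ may depend on $n,\ell,n_i,\theta_i$ and $s_i$, but not on $\bL$.

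\begin{theorem}\label{t:Lieb}
With the convention $0^{-1/2}=\infty$, we have
\[
\Gamma^{-1/2}\lesssim C_{\mathrm{set}}\leq C_{\mathrm{fun}}\lesssim\Gamma^{-1/2}.
\]
In particular, $C_{\mathrm{fun}}^{-2}$ is comparable to $\inf_{\bR}\max_{\xi\in\Delta}\Psi(\xi,\bR)$, uniformly in $\bL$.
\end{theorem}

The substance is the last inequality. We shall prove it by showing that \eqref{e:fun} always follows from a \emph{single} classical Brascamp--Lieb inequality, in which each $L_i$ is composed with coordinate projections. The model is Gagliardo's derivation of the Sobolev inequality from a Loomis--Whitney inequality \cite{Gagliardo}. What has to be found in general is the weight given to each projection. Although the point of $\Delta\cap K(\bR)$ varies with $\bR$, the weights must be chosen once and for all.

For $J\subseteq[n_i]$, let $P_J:\R^{n_i}\to\R^J$ be the coordinate projection. Let $\mathcal{W}$ be the polytope of all families $t=(t_{i,J})_{i\in[\ell],J\subseteq[n_i]}$ such that
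\[
t_{i,J}\geq0,\qquad\sum_Jt_{i,J}=1,\qquad\sum_Jt_{i,J}\#J=s_i\qquad(i\in[\ell]).
\]

\begin{proposition}\label{p:single}
If $\Gamma>0$, there is $t\in\mathcal{W}$ such that the mappings $P_JL_i$, $J\neq\emptyset$, with exponents $\theta_it_{i,J}$, have Brascamp--Lieb constant $\lesssim\Gamma^{-1/2}$.
\end{proposition}

\begin{proof}
Put $M_{i,J}:=P_JL_i$. For $t\in\mathcal{W}$ and an $n\times n$ matrix $S\succ0$, define
\[
F(t,S):=\log\det S-\sum_{i,J}\theta_it_{i,J}\log\det(M_{i,J}SM_{i,J}^*),
\]
where an empty determinant equals $1$.

We first bound $\min_tF(t,S)$ for fixed $S$. Let $A_i:=(L_iSL_i^*)^{-1}$. The matrix $S^{1/2}L_i^*A_iL_iS^{1/2}$ is an orthogonal projection, so $\sum_iL_i^*A_iL_i\preceq\ell S^{-1}$. By the definition of $\Gamma$,
\begin{equation}\label{e:S}
\det S\prod_i\Det{s_i}(A_i)^{\theta_i}\leq\ell^n\Gamma^{-1}.
\end{equation}
For an integer $0\leq k\leq n_i$, the principal $k\times k$ minors of $A_i^{-1}$ add up to the $k$th elementary symmetric function of its eigenvalues. This is at least $\Det{k}(A_i)^{-1}$, where $\Det{0}:=1$. Hence there is $J_k$ of size $k$ with
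\[
\det(M_{i,J_k}SM_{i,J_k}^*)\geq2^{-n_i}\Det{k}(A_i)^{-1}.
\]
Write $s_i=k+u$ with $k$ an integer and $0<u\leq1$, so that $\Det{s_i}=\Det{k}^{1-u}\Det{k+1}^u$. Give weight $1-u$ to $J_k$ and weight $u$ to $J_{k+1}$. Doing so for each $i$ and using \eqref{e:S}, we obtain
\begin{equation}\label{e:minF}
\min_{t\in\mathcal{W}}F(t,S)\leq\log\kappa,\qquad\kappa:=2^{\sum_i\theta_in_i}\ell^n\Gamma^{-1}.
\end{equation}

Next we exchange the quantifiers. Given $S_0,S_1\succ0$, there are an invertible $W$ and a real diagonal $D$ with $S_0=WW^*$ and $S_1=We^DW^*$. Set $S_u:=We^{uD}W^*$. Then $\log\det S_u$ is affine in $u$. For surjective $M$, the Cauchy--Binet formula expresses $\det(MS_uM^*)$ as a positive combination of exponentials of $u$, so this function is log-convex. Thus $u\mapsto F(t,S_u)$ is concave for every $t$. By Theorem \ref{t:Fan} and \eqref{e:minF}, there is one $t\in\mathcal{W}$ such that
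\begin{equation}\label{e:allS}
F(t,S)\leq\log\kappa\qquad\text{for all }S\succ0.
\end{equation}

Finally we apply \eqref{e:Lieb}. Let $a$ run over the pairs $(i,J)$ with $J\neq\emptyset$ and $t_{i,J}>0$, and put $c_a:=\theta_it_{i,J}$ and $m_a:=\#J$. By Proposition \ref{p:feasible}, $\sum_ac_am_a=\sum_i\theta_is_i=n$. Take any $m_a\times m_a$ matrices $X_a\succ0$ and let $Q:=\sum_ac_aM_a^*X_aM_a$. If $Qv=0$ with $v\neq0$, then $M_av=0$ for all $a$, and $S=\mathrm{id}+Nvv^*$ violates \eqref{e:allS} for large $N$. So we may take $S:=Q^{-1}$. Since $\log\lambda\leq\lambda-1$,
\[
\sum_ac_a\log\det(X_aM_aSM_a^*)\leq\sum_ac_a\big(\mathrm{Tr}(X_aM_aSM_a^*)-m_a\big)=\mathrm{Tr}(QS)-n=0.
\]
Therefore $\prod_a(\det X_a)^{c_a}/\det Q\leq e^{F(t,S)}\leq\kappa$, and \eqref{e:Lieb} bounds the Brascamp--Lieb constant by $\kappa^{1/2}$.
\end{proof}

\begin{remark}
The concavity of $F$ along the curves $S_u$ is the known geodesic convexity of the gaussian Brascamp--Lieb problem; see Sra--Vishnoi--Y\i ld\i z \cite{SVY}. Minimax arguments over covariance matrices also appear in work of Aras--Courtade \cite{AC} on entropy inequalities.
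\end{remark}

By a \emph{ball sum} we mean a countable sum $f=\sum_Ba_B1_B$, where the $B$ are closed balls and $a_B>0$. Its \emph{$s$-cost} is $\sum_Ba_Br_B^s$. The next lemma is standard.

\begin{lemma}\label{l:balls}
Let $f:\R^m\to[0,\infty)$ have finite Choquet integral with respect to $\HC{s}$, and let $\varepsilon>0$. There is a ball sum, with radii in $2^{\mathbb{Z}}$ and $s$-cost at most $2^{s+2}\int f\dd\HC{s}+\varepsilon$, such that each $y$ with $f(y)>0$ lies in one of its balls $B$ with $f(y)\leq a_B$.
\end{lemma}

\begin{proof}
For each $k\in\mathbb{Z}$, cover $\{f>2^k\}$ by balls whose sum $\sum r_B^s$ is sufficiently close to the infimum, and give these balls the coefficient $2^{k+1}$. We have $\sum_k2^{k+1}\HC{s}(\{f>2^k\})\leq4\int f\dd\HC{s}$. Rounding the radii up to powers of $2$ multiplies the cost by at most $2^s$.
\end{proof}

\begin{proposition}\label{p:balls}
Suppose $\Gamma>0$. If $f_i$ is a ball sum on $\R^{n_i}$ of $s_i$-cost at most $H_i<\infty$ for each $i$, then
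\[
\int_{\R^n}\prod_if_i(L_ix)^{\theta_i}\dd x\lesssim\Gamma^{-1/2}\prod_iH_i^{\theta_i}.
\]
\end{proposition}

\begin{proof}
Take $t$ from Proposition \ref{p:single}. If $f_i=\sum_Ba_B1_B$, define a function on $\R^J$ by
\[
g_{i,J}:=\sum_Ba_Br_B^{s_i-\#J}1_{P_JB}.
\]
Then $\int g_{i,J}\leq2^{\#J}H_i$ for $J\neq\emptyset$, while $g_{i,\emptyset}$ is a constant not exceeding $H_i$. Since $\sum_Jt_{i,J}(s_i-\#J)=0$, H\"older's inequality for sums gives
\[
f_i(y)\leq\sum_B\prod_{J}\big(a_Br_B^{s_i-\#J}1_{P_JB}(P_Jy)\big)^{t_{i,J}}\leq\prod_Jg_{i,J}(P_Jy)^{t_{i,J}},
\]
the products being over those $J$ with $t_{i,J}>0$. Now apply the Brascamp--Lieb inequality of Proposition \ref{p:single} to the functions $g_{i,J}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:Lieb}]
The last inequality follows from Lemma \ref{l:balls} and Proposition \ref{p:balls} on letting $\varepsilon\to0$. The middle one follows by taking $f_i=1_{L_iE}$.

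For the first, let $A_i\succ0$ and $Q:=\sum_iL_i^*A_iL_i$, and put $E:=\{x:\langle Qx,x\rangle\leq1\}$. Then $L_iE$ lies in the ellipsoid $\{y:\langle A_iy,y\rangle\leq1\}$. Let $\alpha_1\geq\cdots\geq\alpha_{n_i}$ be the semi-axes of this ellipsoid and let $k:=\lceil s_i\rceil-1$. It is covered by $O(\alpha_1\cdots\alpha_k/\alpha_{k+1}^k)$ balls of radius $\alpha_{k+1}$, so
\[
\HC{s_i}(L_iE)\lesssim\Det{s_i}(A_i)^{-1/2}.
\]
If $Q$ is singular, large compact subsets of $E$ show that $C_{\mathrm{set}}=\infty$. Otherwise \eqref{e:set} gives $(\det Q)^{-1/2}\lesssim C_{\mathrm{set}}\prod_i\Det{s_i}(A_i)^{-\theta_i/2}$. Since the $A_i$ are arbitrary, $\Gamma^{-1/2}\lesssim C_{\mathrm{set}}$.
\end{proof}

\subsection{Finiteness}

Theorem \ref{t:Lieb} and Proposition \ref{p:feasible} together answer our question.

\begin{theorem}\label{t:main}
Let $\theta_i>0$ and $0<s_i\leq n_i$ for $i\in[\ell]$. The following are equivalent.
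\begin{itemize}
\item[(i)] The functional inequality \eqref{e:fun} holds with a finite constant.
\item[(ii)] The inequality \eqref{e:set} for compact sets holds with a finite constant.
\item[(iii)] $\Delta$ meets $K(\bR)$ for every $\bR\in\mathscr{R}$.
\item[(iv)] $n=\sum_i\theta_is_i$, and $\dim V\leq\sum_i\theta_i\min\{s_i,\dim(L_iV)\}$ for all $V\leq\R^n$.
\end{itemize}
\end{theorem}

From now on, implicit constants may depend on $\bL$. We write $a_+:=\max\{a,0\}$. When $n=\sum_i\theta_is_i$, the subspace condition in (iv) is the same as
\begin{equation}\label{e:plus}
\sum_i\theta_i(s_i-\dim(L_iV))_+\leq n-\dim V\qquad\text{for all }V\leq\R^n.
\end{equation}
In this form it is what one obtains by testing on the slabs
\[
E_\delta(V):=\{x:|x|\leq1,\ \mathrm{dist}(x,V)\leq\delta\},\qquad0<\delta<1.
\]
As an application we determine all Brascamp--Lieb inequalities on the homogeneous Sobolev spaces $\dot W^{m,1}$.

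\begin{corollary}
Let $0\leq m_i<n_i$ be integers. The inequality
\[
\int_{\R^n}\prod_i|f_i(L_ix)|^{\theta_i}\dd x\leq C\prod_i\|\nabla^{m_i}f_i\|_{L^1(\R^{n_i})}^{\theta_i}
\]
holds for all $f_i\in C_c^\infty(\R^{n_i})$, with a finite constant, if and only if \eqref{e:cond} holds with $s_i=n_i-m_i$.
\end{corollary}

\begin{proof}
For integers $0\leq m<d$ and $f\in C_c^\infty(\R^d)$ one has $\int|f|\dd\HC{d-m}\lesssim\|\nabla^mf\|_1$. This is elementary for $m=0$; for $m\geq1$ see Adams \cite{Adams}. Sufficiency now follows from Theorem \ref{t:main}.

For necessity, dilation gives $n=\sum_i\theta_is_i$. Fix $V$ and put $d_i:=\dim(L_iV)$. We choose $f_i$ equal to $1$ on $L_iE_\delta(V)$. If $d_i\geq s_i$, we use a bump function independent of $\delta$. If $d_i<s_i$, we use one of width $O(1)$ along $L_iV$ and width comparable to $\delta$ in the orthogonal directions. In both cases $\|\nabla^{m_i}f_i\|_1\lesssim\delta^{(s_i-d_i)_+}$. Since $|E_\delta(V)|\gtrsim\delta^{n-\dim V}$, letting $\delta\to0$ gives \eqref{e:plus}.
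\end{proof}

\section{Hausdorff content on both sides}\label{s:fractal}

Let $0<s<n$. We call a Borel measure $\mu$ on $\R^n$ an \emph{$s$-Frostman measure} if $\mu(B)\leq r_B^s$ for every ball $B$. Clearly $\mu(E)\leq\HC{s}(E)$ for such a measure. Conversely, by Frostman's lemma \cite[Theorem 8.8]{Mattila}, each compact $E$ supports an $s$-Frostman measure with $\mu(E)\gtrsim\HC{s}(E)$. Thus \eqref{e:two} for compact sets is a consequence of
\begin{equation}\label{e:mu}
\int_{\R^n}\prod_if_i(L_ix)^{\theta_i}\dd\mu(x)\leq C\prod_i\bigg(\int_{\R^{n_i}}f_i\dd\HC{s_i}\bigg)^{\theta_i},
\end{equation}
with $C$ independent of the $s$-Frostman measure $\mu$ and of the $f_i$, which are as in Section \ref{s:content}.

\begin{theorem}\label{t:fractal}
Let $0<s<n$, $\theta_i>0$ and $0<s_i\leq n_i$. If \eqref{e:two} holds for all compact $E$ with a finite constant, then
\begin{gather}
s=\sum_i\theta_is_i,\label{e:f1}\\
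\min\{s,\dim V\}\leq\sum_i\theta_i\min\{s_i,\dim(L_iV)\}\qquad\text{for all }V\leq\R^n,\label{e:f2}\\
n_i-s_i\geq n-s\qquad\text{for all }i\in[\ell].\label{e:f3}
\end{gather}
Conversely, suppose that \eqref{e:f1}--\eqref{e:f3} hold, and that \eqref{e:f3} is strict for each $i$ with $\theta_i<1$. Then \eqref{e:mu}, and hence \eqref{e:two}, holds with a finite constant.
\end{theorem}

For instance, let $L_1,L_2,L_3$ be pairwise independent linear functionals on $\R^2$. The theorem gives
\[
\HC{3/2}(E)\leq C\,\HC{1/2}(L_1E)\,\HC{1/2}(L_2E)\,\HC{1/2}(L_3E).
\]
For the same mappings, the exponents $s=\frac32$, $s_i=1$, $\theta_i=\frac12$ satisfy \eqref{e:f1} and \eqref{e:f2} but not \eqref{e:f3}. So slabs do not detect every obstruction when $s<n$.

Throughout the proof we put $\sigma:=n-s$. Given \eqref{e:f1}, condition \eqref{e:f2} is equivalent to
\begin{equation}\label{e:f2'}
\sum_i\theta_i(s_i-\dim(L_iV))_+\leq(s-\dim V)_+\qquad\text{for all }V\leq\R^n.
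\end{equation}

\subsection{Necessity}

Testing on balls of all radii gives \eqref{e:f1}.

Let $d:=\dim V$. The uniform probability measure on $E_\delta(V)$ assigns mass $\lesssim r^d\min\{1,r/\delta\}^{n-d}$ to any ball of radius $r\leq1$. After multiplication by $c\delta^{(s-d)_+}$ for a suitable $c>0$, it is therefore $s$-Frostman. Hence $\HC{s}(E_\delta(V))\gtrsim\delta^{(s-d)_+}$. On the other hand, covering by balls of radius $\delta$ or by balls of radius $1$ gives $\HC{s_i}(L_iE_\delta(V))\lesssim\delta^{(s_i-\dim(L_iV))_+}$. Letting $\delta\to0$ proves \eqref{e:f2'}.

Suppose that \eqref{e:f3} fails for some $i$. Choose a compact $F\subset\R^{n_i}$ whose Hausdorff dimension lies strictly between $(n_i-\sigma)_+$ and $s_i$. There is a linear copy $E$ of $F\times[0,1]^{n-n_i}$ with $L_iE=F$. Its dimension is at least $\dim_{\mathrm H}F+n-n_i>s$; see \cite[Theorem 8.10]{Mattila}. So the left-hand side of \eqref{e:two} is positive while the right-hand side is zero. \qed

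\subsection{Sufficiency}

We shall trade $\mu$ for Lebesgue measure. At scale $r$ this costs a factor $r^{-\sigma}$, which we absorb by raising $s_i$ to $s_i+\sigma$ for a portion of the exponents of total mass one. The following lemma says that any such portion is permitted.

\begin{lemma}\label{l:raise}
Assume \eqref{e:f1}--\eqref{e:f3}, and let $0\leq\tau_i\leq\theta_i$ with $\sum_i\tau_i=1$. List each $L_i$ twice, once with exponent $\tau_i$ and dimension $s_i+\sigma$, and once with exponent $\theta_i-\tau_i$ and dimension $s_i$, discarding entries with exponent zero. The resulting datum satisfies \eqref{e:cond}.
\end{lemma}

\begin{proof}
We have $s_i+\sigma\leq n_i$ by \eqref{e:f3}, and the scaling identity reads $s+\sigma=n$. Write $d:=\dim V$ and $d_i:=\dim(L_iV)$. By \eqref{e:plus}, we must show that
\[
\sum_i\tau_i(s_i+\sigma-d_i)_++\sum_i(\theta_i-\tau_i)(s_i-d_i)_+\leq n-d.
\]
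If $d\leq s$, the left-hand side is at most $\sigma+\sum_i\theta_i(s_i-d_i)_+$, which is at most $n-d$ by \eqref{e:f2'}. If $d>s$, then $d_i\geq d-(n-n_i)$ and \eqref{e:f3} give $s_i-d_i\leq s-d<0$. So the second sum vanishes and the first is at most $\sum_i\tau_i(n-d)=n-d$.
\end{proof}

\begin{proof}[Proof of the converse part of Theorem \ref{t:fractal}]
Apply Lemma \ref{l:balls} to each $f_i$, and let $H_i$ be the $s_i$-cost of the resulting ball sum. It suffices to bound the left-hand side of \eqref{e:mu} by a constant multiple of $\prod_iH_i^{\theta_i}$. For $r\in2^{\mathbb{Z}}$, let $f_i^{\leq r}$, $f_i^{=r}$ and $f_i^{\geq r}$ be the parts of the $i$th ball sum with $r_B\leq r$, $r_B=r$ and $r_B\geq r$.

\emph{Step 1: choice of scale.} By \eqref{e:f3} we have $s_i\leq s$, so $\sum_i\theta_i\geq1$ by \eqref{e:f1}. Let $x$ be a point at which the integrand is positive. For each $i$, select a ball $B_i\ni L_ix$ with $f_i(L_ix)\leq a_{B_i}$, and order the indices by increasing radius. Let $c$ be the first index at which the running sum of the $\theta_i$ is at least $1$. Let $A$ be the set of earlier indices and $D$ the set of later ones. Then
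\begin{equation}\label{e:split}
[\ell]=A\sqcup\{c\}\sqcup D,\qquad\sum_{i\in A}\theta_i<1\leq\theta_c+\sum_{i\in A}\theta_i,
\end{equation}
and, with $r$ the radius of $B_c$, the integrand at $x$ is at most
\[
F_r(x):=\prod_{i\in A}f_i^{\leq r}(L_ix)^{\theta_i}\cdot f_c^{=r}(L_cx)^{\theta_c}\cdot\prod_{i\in D}f_i^{\geq r}(L_ix)^{\theta_i}.
\]
There are finitely many partitions \eqref{e:split}, so we may fix one and estimate $\sum_r\int F_r\dd\mu$. Set
\[
\tau_i:=\theta_i\quad(i\in A),\qquad\tau_c:=1-\sum_{i\in A}\theta_i,\qquad\tau_i:=0\quad(i\in D).
\]

\emph{Step 2: passage to Lebesgue measure.} Let $\lambda:=1+\sqrt n\max_i\|L_i\|$. Write $B[r]$ for the ball concentric with $B$ of radius $\lambda r$. With sums running over the balls belonging to the index in question, define
\begin{align*}
g_i&:=\sum_Ba_B1_{B[r_B]}&&(i\in[\ell]),\\
g_c^r&:=\sum_{r_B=r}a_B1_{B[r]},\\
g_i^r&:=\sum_{r_B\leq r}a_B(r_B/r)^{n_i-\sigma}1_{B[r]}&&(i\in A).
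\end{align*}
Partition $\R^n$ into half-open cubes of side $r$. Let $Q$ be one of them and let $x,x'\in Q$. By the choice of $\lambda$,
\[
f_c^{=r}(L_cx)\leq g_c^r(L_cx')\leq g_c(L_cx'),\qquad f_i^{\geq r}(L_ix)\leq g_i(L_ix')\quad(i\in D).
\]
Now let $i\in A$ and $r_B\leq r$. The set $Q\cap L_i^{-1}B$ lies within distance $O(r_B)$ of an affine plane of dimension $n-n_i$. It is thus covered by $O((r/r_B)^{n-n_i})$ balls of radius $r_B$, and
\[
\mu(Q\cap L_i^{-1}B)\lesssim(r/r_B)^{n-n_i}r_B^s=r^s(r_B/r)^{n_i-\sigma}.
\]
This set is empty unless $L_ix'\in B[r]$, so $\int_Qf_i^{\leq r}\circ L_i\dd\mu\lesssim r^sg_i^r(L_ix')$. Since also $\mu(Q)\lesssim r^s$, H\"older's inequality gives
\[
\int_Q\prod_{i\in A}(f_i^{\leq r}\circ L_i)^{\theta_i}\dd\mu\leq\mu(Q)^{\tau_c}\prod_{i\in A}\bigg(\int_Qf_i^{\leq r}\circ L_i\dd\mu\bigg)^{\theta_i}\lesssim r^s\prod_{i\in A}g_i^r(L_ix')^{\theta_i}.
\]
We combine these bounds, average over $x'\in Q$ and sum over $Q$. As $\sum_i\tau_i=1$, the result is
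\[
\int F_r\dd\mu\lesssim\int_{\R^n}\prod_{i\in A\cup\{c\}}\big(r^{-\sigma}g_i^r(L_ix)\big)^{\tau_i}\prod_{i=1}^\ell g_i(L_ix)^{\theta_i-\tau_i}\dd x.
\]

\emph{Step 3: summation over scales.} For $i\in A\cup\{c\}$, put $G_i:=\sum_rr^{-\sigma}g_i^r$. H\"older's inequality for the sum over $r$ yields
\begin{equation}\label{e:last}
\sum_r\int F_r\dd\mu\lesssim\int_{\R^n}\prod_{i\in A\cup\{c\}}G_i(L_ix)^{\tau_i}\prod_{i=1}^\ell g_i(L_ix)^{\theta_i-\tau_i}\dd x.
\end{equation}
Every function here is a ball sum. The $s_i$-cost of $g_i$ is $O(H_i)$, and the $(s_c+\sigma)$-cost of $G_c$ is $O(H_c)$. For $i\in A$, the $(s_i+\sigma)$-cost of $G_i$ equals
\[
\lambda^{s_i+\sigma}\sum_Ba_Br_B^{s_i}\sum_{r\geq r_B}(r_B/r)^{n_i-\sigma-s_i}.
\]
By \eqref{e:split} we have $\theta_i<1$, so $n_i-\sigma-s_i>0$ by hypothesis, and this cost is also $O(H_i)$. Lemma \ref{l:raise} and Propositions \ref{p:feasible} and \ref{p:balls} now bound \eqref{e:last} by a constant multiple of $\prod_iH_i^{\theta_i}$.
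\end{proof}

\begin{remark}
Strictness in \eqref{e:f3} was used only to sum the last geometric series. We do not know whether \eqref{e:f1}--\eqref{e:f3} always suffice without it.
\end{remark}

\section{The intersection of the basis polytopes}\label{s:intersection}

We now allow $\theta_i=0$, and write $\mathcal{K}(\bL):=\bigcap_{\bR\in\mathscr{R}}K(\bR)$. Call a subspace $V\leq\R^n$ \emph{tight} if
\[
\dim V=\sum_i\theta_i\dim(L_iV)\qquad\text{for every }\bth\in\mathcal{P}(\bL).
\]
Call an index $i$ \emph{free} if $\theta_i>0$ for some $\bth\in\mathcal{P}(\bL)$, and $L_iV$ is either $\{0\}$ or $\R^{n_i}$ for every tight $V$.

\begin{theorem}\label{t:intersection}
If $\mathcal{P}(\bL)$ is empty, then so is $\mathcal{K}(\bL)$. Otherwise
\[
\dim\mathcal{K}(\bL)=\dim\mathcal{P}(\bL)+\sum_{i\ \mathrm{free}}(n_i-1).
\]
Moreover, \eqref{e:Q} holds if and only if $n_i=1$ for every free index $i$.
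\end{theorem}

\begin{proof}
Let $m_i(\xi,d)$ be the sum of the $d$ smallest entries in the $i$th block of $\xi$. We use Theorem \ref{t:Edmonds}(i), together with Lemma \ref{l:frames} for $\phi(J)=\xi(J)$. They show that $\xi\in\mathcal{K}(\bL)$ if and only if $\xi\geq0$, $\xi(\Omega)=n$ and
\begin{equation}\label{e:K}
\dim V\leq\sum_im_i(\xi,\dim(L_iV))\qquad\text{for all }V\leq\R^n.
\end{equation}
In particular $T(\mathcal{P}(\bL))\subseteq\mathcal{K}(\bL)$, by \eqref{e:BCCT}.

Let $\xi\in\mathcal{K}(\bL)$, and let $\theta_i$ be the mean of its $i$th block. Then $m_i(\xi,d)\leq d\theta_i$, and for $0<d<n_i$ equality forces the block to be constant. By \eqref{e:K} we get $\bth\in\mathcal{P}(\bL)$, which proves the first assertion.

Suppose that $i$ is not free. One possibility is that $\theta_i=0$, and then the $i$th block vanishes. The other is that some tight $V$ has $0<\dim(L_iV)<n_i$. For this $V$, \eqref{e:K} forces $m_i(\xi,\dim(L_iV))=\theta_i\dim(L_iV)$. In both cases the block is constant. Thus
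\begin{equation}\label{e:Z}
\mathcal{K}(\bL)\subseteq T(\mathcal{P}(\bL))+Z,
\end{equation}
where $Z$ is the space of vectors which vanish outside the free blocks and have zero sum on each block. Note that $Z\cap\mathrm{im}(T)=\{0\}$ and $\dim Z=\sum_{i\ \mathrm{free}}(n_i-1)$.

Now take $\bth$ in the relative interior of $\mathcal{P}(\bL)$. Then $\theta_i>0$ for each free $i$. The subspace inequality in \eqref{e:BCCT} is strict at $\bth$ for every $V$ which is not tight, and only finitely many distinct inequalities occur. Adding an element of $Z$ to $\xi$ does not change the right-hand side of \eqref{e:K} when $V$ is tight, because only empty or complete free blocks are summed. Hence $T(\bth')+z\in\mathcal{K}(\bL)$ for all $\bth'\in\mathcal{P}(\bL)$ near $\bth$ and all small $z\in Z$. With \eqref{e:Z}, this proves the dimension formula and shows that \eqref{e:Q} holds exactly when $Z=\{0\}$.
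\end{proof}

\begin{remark}
For coordinate projections every coordinate axis is tight, so no index with $n_i\geq2$ is free. This recovers the case of \eqref{e:Q} proved in \cite{BGT}.

In the other direction, \eqref{e:Q} fails whenever some $n_i\geq2$ and there is $\bth\in\mathcal{P}(\bL)$ with positive entries for which \eqref{e:BCCT} is strict on all non-zero proper subspaces. For example, take four mappings $\R^3\to\R^2$ whose kernels are lines, no three of them coplanar. The choice $\theta_i=\frac38$ has this property. The polyhedron $\mathcal{P}(\bL)$ then has dimension $3$, whereas $\mathcal{K}(\bL)$ has dimension $7$.
\end{remark}

\end{document}
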